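# Anytime Safe PAC Reasoning from a Single Run

Claude

*Autonomous unpublished manuscript*

## Abstract

Betting PAC (B-PAC) reasoning routes each query to a thinking or a non-thinking model, using a threshold learned from partial feedback. Its main theorem states that, with probability at least $1-\alpha$, the risk stays below $\epsilon$ at all times. Existing proofs delegate the uniformity in time to Ville's inequality, which is in turn proved by stopping a supermartingale. We give a self-contained proof that uses no stopping and no auxiliary lemma. Specifically, we consider the chance of failure minus $\alpha$ times the wealth. On every run this gap is nonpositive at some time, and on some run it never decreases. Hence it starts out nonpositive, which is the theorem. The same two observations give the guarantee for non-stationary data.

## 1. Introduction

Answering easy queries with a cheap model reduces the cost of a large reasoning model, but it introduces errors. These errors are seen only when the expensive model is also called. Yu et al. (2026) proposed B-PAC reasoning for this setting. Their main result (Theorem 4.2 there) is that, with high probability, every threshold the method ever selects is safe.

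Their proof, like the earlier proof of a similar result by Xu et al. (2024), combines an inverse propensity scoring (IPS) identity, a supermartingale lemma, monotonicity of the risk, and Ville's inequality. The last of these is cited, and it carries the probabilistic content: for a grid of two thresholds, the theorem *is* Ville's inequality for the wealth process (Appendix A.1). A complete proof along these lines therefore also contains a first-passage time, the optional stopping theorem, and Markov's inequality. This raises a question: *can anytime safety be proved without analyzing when a failure happens?*

We show that it can, by examining a single greedily chosen run of the algorithm. The tools are Fubini's theorem and the fact that a function cannot lie everywhere below its average.

Our contributions are the following.

1. We prove the main theorem of Yu et al. (2026) from its definitions, for all admissible wagers and every exploration schedule. The whole proof is Appendix B.1.
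2. We apply the same argument to their non-stationary guarantee, with no mixture martingale.
3. As a complement, we give a short proof of their regret bound, with a smaller constant and a corrected range of comparators.

## 2. Problem Setup

Let $f$ be the thinking model and $\tilde f$ the non-thinking model, and let $l$ be a $[0,1]$-valued loss with $l(y,y)=0$. The query $X_t$ has an uncertainty score $U_t\in[0,1]$ and a loss $l_t=l(\tilde f(X_t),f(X_t))$. Except in Section 5, the tuples
$$Q_t=(X_t,\tilde f(X_t),l_t,U_t),\qquad t\ge1,$$
are i.i.d. At time $t$, a composite model $\hat f_t$ returns either $f(X_t)$ or $\tilde f(X_t)$. Its risk $R_t(\hat f_t)$ is its expected loss relative to $f$ on a fresh query.

**Definition 2.1** (Anytime $(\epsilon,\alpha)$-PAC efficiency; Yu et al., 2026). The sequence $(\hat f_t)$ is anytime $(\epsilon,\alpha)$-PAC efficient if
$$\mathbb P\big(\forall t\ge1:\ R_t(\hat f_t)\le\epsilon\big)\ge1-\alpha .$$

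*Remark 2.2* (Data assumption). The $Q_t$ are i.i.d. whenever the queries are i.i.d. and any sampling inside the models, the score or the loss uses fresh i.i.d. randomness. Nothing is assumed about the quality of the score.

## 3. Betting PAC Reasoning

This section recalls the method of Yu et al. (2026). Fix $\epsilon,\alpha\in(0,1)$, a finite grid $\mathcal U\subset[0,1]$ containing $0$, and exploration probabilities $\rho_t\in(0,1)$. Let $\rho_{\min}=\inf_t\rho_t$. Their two-stage schedule, $\rho_{\rm warm}$ followed by $\rho_{\rm deploy}\le\rho_{\rm warm}$, is a special case.

### 3.1. Uncertainty-based Routing Mechanism

Start from $\hat u_0=0$. In round $t$, the thinking model is called if and only if $\xi_t=1$, where
$$\xi_t=\mathbb I\{V_t\le\pi_t\},\qquad \pi_t=\mathbb I\{U_t\ge\hat u_{t-1}\}+\rho_t\,\mathbb I\{U_t<\hat u_{t-1}\}.$$
Here the $V_t$ are i.i.d. uniform on $[0,1]$ and independent of the data.

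Under a threshold $u$, a loss is incurred only if $U_t<u$ and no exploration takes place. The risk of $u$ in round $t$ is therefore $R_t(u)=(1-\rho_t)\mathbb E[l_1\mathbb I\{U_1<u\}]$, and $R_t(\hat f_t)=R_t(\hat u_{t-1})$. For every $t$,
$$R_t(u)\le R(u):=(1-\rho_{\min})\,\mathbb E[l_1\mathbb I\{U_1<u\}].\tag{1}$$

### 3.2. Threshold Selection as a Betting Process

**Step 1: IPS estimator.** For $u\in\mathcal U$, put
$$Z_t(u)=(1-\rho_{\min})\,\frac{\xi_t}{\pi_t}\,l_t\,\mathbb I\{U_t<u\},\qquad D_t(u)=\epsilon-Z_t(u).\tag{2}$$

**Step 2: Wealth.** Let $\mathcal F_t$ be generated by the observations $(X_i,\tilde f(X_i),l_i\xi_i,U_i)_{i\le t}$. Wagers $\lambda_t(u)$ are *admissible* if they are $\mathcal F_{t-1}$-measurable, nonnegative, and satisfy $1+\lambda_t(u)D_t(u)\ge0$. They define the nonnegative wealth
$$K_0(u)=1,\qquad K_t(u)=K_{t-1}(u)\big(1+\lambda_t(u)D_t(u)\big).\tag{3}$$

**Step 3: Threshold selection.** With the convention $\max\emptyset=0$,
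$$\hat u_t=\max\{u\in\mathcal U:\ \alpha K_t(u')\ge1\text{ for all }u'\in\mathcal U\text{ with }u'\le u\}.\tag{4}$$

We call $w_t=(Q_t,V_t)$ the *input* of round $t$, and a value of $(w_1,\dots,w_n)$ a *run*. The inputs are i.i.d. The wealth $K_t(u)$ is a measurable function of $w_1,\dots,w_t$, while $\lambda_t(u)$ and $\hat u_{t-1}$ depend only on $w_1,\dots,w_{t-1}$.

## 4. Theoretical Analysis

We state the safety guarantee first and the regret bound second. Appendix B contains the proofs.

### 4.1. Safety of B-PAC Reasoning

**Theorem 4.1** (Anytime safety). *For any admissible wagers, the thresholds (4) satisfy*
$$\mathbb P\big(\forall t\ge0:\ R(\hat u_t)\le\epsilon\big)\ge1-\alpha .$$

By (1), on this event $R_t(\hat u_t)\le\epsilon$ for all $t$, which is Theorem 4.2 of Yu et al. (2026). Likewise $R_t(\hat u_{t-1})\le\epsilon$ for all $t$, which is Definition 2.1.

**Betting explanation.** A failure requires the gambler at the first unsafe threshold to reach wealth $1/\alpha$. Suppose her chance of doing so within $n$ rounds exceeds $\alpha$ times her wealth. On average, a round preserves the chance and does not raise the wealth. So we can feed her inputs that keep this inequality true to the end. On that run, her wealth stays below $1/\alpha$, because a chance is at most $1$. Yet her chance is still positive when the rounds are over, so she has reached $1/\alpha$, a contradiction.

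### 4.2. Efficiency of B-PAC Reasoning

The following complement is not needed for safety. Fix $u$ and drop it from the notation. For $c\in(0,1)$, let
$$M_t=\max\{\epsilon,(1-\rho_{\min})/\rho_t-\epsilon\},\qquad I_t=[0,c/M_t],$$
$$g_t(\lambda)=\lambda D_t-\tfrac12\lambda^2D_t^2,\qquad \Phi_t(\lambda)=\sum_{i\le t}g_i(\lambda)-\tfrac12\lambda^2 .$$
The wager $\lambda_t$ in equation (8) of Yu et al. (2026) is the maximizer of $\Phi_{t-1}$ over $I_t$.

**Proposition 4.2.** *If $(\rho_t)$ is nonincreasing, then for all $T\ge1$ and $\lambda\in I_T$,*
$$\sum_{t\le T}\big(g_t(\lambda)-g_t(\lambda_t)\big)\le\frac{c^2}{2M_T^2}+\frac{(1+c)^2}{2}\log(1+TM_T^2).$$

Their Theorem 4.3, with $\beta=1$ as in its proof, has an extra factor $M_T^2/\log(1+M_T^2)>1$ in the second term. Appendix A.2 discusses the range of $\lambda$.

## 5. Extensions to Non-Stationary Data

Now let the stream be arbitrary. We keep only the routing rule, in the form $\mathbb P(\xi_t=1\mid\mathcal F_{t-1},l_t,U_t)=\pi_t$. Given a probability mass function $\nu$ on $\mathcal U$, Yu et al. (2026) replace (4) by
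$$\hat u_t=\max\{u\in\mathcal U:\ \alpha\nu(u)K_t(u)\ge1\}.\tag{5}$$
With $0/0=0$, define
$$r_t(u)=(1-\rho_{\min})\,\mathbb E[l_t\mathbb I\{U_t<u\}\mid\mathcal F_{t-1}],\qquad L_t(u)=\frac{\sum_{j\le t}\lambda_j(u)r_j(u)}{\sum_{j\le t}\lambda_j(u)} .$$

**Theorem 5.1** (Safety). *For any stream and any admissible wagers, the thresholds (5) satisfy*
$$\mathbb P\big(\forall t\ge1:\ L_t(\hat u_t)\le\epsilon\big)\ge1-\alpha .$$

The weighted risk of Yu et al. (2026) has $1-\rho_j$ in place of $1-\rho_{\min}$, so it is at most $L_t$. Their Theorem 5.1 follows.

## 6. Related Work

**Anytime risk control.** The estimator (2) goes back to Horvitz and Thompson (1952), and the wealth (3) is of the type studied by Waudby-Smith and Ramdas (2024). Passing to the first unsafe threshold is the usual argument for fixed sequence testing (Angelopoulos et al., 2025). Xu et al. (2024, Section 2) combined these ideas for actively labeled streams, and theirs is the shortest earlier proof we know of a guarantee like Theorem 4.1. Zecchin et al. (2025) and Khosravi and Huo (2026) give related guarantees, also based on e-processes and Ville's inequality.

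**Maximal inequalities and derandomization.** The inequality of Ville (1939) is usually proved by optional stopping; see Ramdas and Manole (2023, Section 4.1). It also follows from a pathwise inequality (Gushchin, 2014), or by induction on the horizon in the manner of Dubins and Savage (1965). In each case the gambler is halted on reaching the goal.

Fixing inputs one at a time, so that an average moves in one direction, is the method of conditional probabilities (Erdős and Selfridge, 1973). Choosing a path on which a capital process does not grow is also standard in game-theoretic probability, where it shows that lower probability is at most upper probability (Shafer and Vovk, 2019; see also Miyabe and Takemura, 2014). We borrow this device and apply it to the gap between the chance of failure and the scaled wealth. The proof of Proposition 4.2 specializes the strong follow-the-regularized-leader argument (McMahan, 2017, Lemma 5).

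Our proof shares the first unsafe threshold and the one-round average of the wealth with Xu et al. (2024) and Yu et al. (2026). It differs in two respects:

1. They obtain uniformity in time from Ville's inequality. We obtain it from the sign of one quantity on one run, with no stopping time, stopped process, or Markov's inequality.
2. They develop conditional-expectation lemmas and invoke monotonicity of the risk. For Theorem 4.1 we use ordinary integrals over the inputs, and only the minimality of the first unsafe threshold.

## 7. Conclusion

The anytime safety of B-PAC reasoning follows from two facts about one gap: every run makes it nonpositive at some time, and some run never lowers it. The argument covers both i.i.d. and non-stationary data.

**Limitation.** The simplification concerns the complete proof, with its dependencies counted. For a reader who takes Ville's inequality as given, the earlier proofs are short as well. We do not address whether rule (4) remains safe for non-stationary data.

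## References

- Angelopoulos, A. N., Bates, S., Candès, E. J., Jordan, M. I., and Lei, L. Learn then test: Calibrating predictive algorithms to achieve risk control. *Annals of Applied Statistics*, 2025.
- Dubins, L. E. and Savage, L. J. *How to Gamble If You Must*. McGraw-Hill, 1965.
- Erdős, P. and Selfridge, J. L. On a combinatorial game. *Journal of Combinatorial Theory, Series A*, 1973.
- Gushchin, A. A. On pathwise counterparts of Doob's maximal inequalities. arXiv:1410.8264, 2014.
- Horvitz, D. G. and Thompson, D. J. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 1952.
- Khosravi, H. and Huo, X. Conformal selective acting: Anytime-valid risk control for RLVR-trained LLMs. arXiv:2605.20270, 2026.
- McMahan, H. B. A survey of algorithms and analysis for adaptive online learning. *Journal of Machine Learning Research*, 2017. arXiv:1403.3465.
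- Miyabe, K. and Takemura, A. Derandomization in game-theoretic probability. arXiv:1402.5513, 2014.
- Ramdas, A. and Manole, T. Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611, 2023.
- Shafer, G. and Vovk, V. *Game-Theoretic Foundations for Probability and Finance*. Wiley, 2019.
- Ville, J. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
- Waudby-Smith, I. and Ramdas, A. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 2024.
- Xu, Z., Karampatziakis, N., and Mineiro, P. Active, anytime-valid risk controlling prediction sets. arXiv:2406.10490, 2024.
- Yu, C., Zeng, H., Zhu, Y., Huang, J., Zeng, H., and Jing, B. Anytime safe PAC efficient reasoning. *ICML*, 2026. arXiv:2601.22446.
- Zecchin, M., Park, S., and Simeone, O. Adaptive learn-then-test: Statistically valid and efficient hyperparameter selection. *ICML*, 2025. arXiv:2409.15844.

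## A. Deferred Discussions

### A.1. Why Ville's Inequality Counts as Part of the Proof

Take $\mathcal U=\{0,1\}$, with the same wagers at both points. Then $K_t(0)\ge K_t(1)$, so $\hat u_t=1$ exactly when $\alpha K_t(1)\ge1$. If $R(1)>\epsilon$, Theorem 4.1 reads
$$\mathbb P\big(\exists t:\ K_t(1)\ge1/\alpha\big)\le\alpha,$$
which is Ville's inequality for this process. Every proof of the theorem must therefore establish this bound or cite it. Appendix B.1 establishes it.

### A.2. Range of Comparators

Theorem 4.3 of Yu et al. (2026) allows comparators up to $c/((1-\rho_{\min})/\rho_T-\epsilon)$, while its proof uses $I_T$. The two ranges agree when $(1-\rho_{\min})/\rho_T\ge2\epsilon$, as in their experiments.

Otherwise the larger range can give linear regret. Take $\rho_t\equiv3/4$, $\epsilon=1/5$, $c=9/10$ and $u=0$. Then $D_t=1/5$ and $\lambda_t\le9/2$. The larger range $[0,27/4]$ contains $5$, and $g_t(5)-g_t(\lambda_t)\ge1/200$ in every round.

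## B. Technical Proofs

### B.1. Proof of Theorem 4.1

Let $v$ be the smallest grid point with $R(v)>\epsilon$; if there is none, there is nothing to prove. Write $K_t=K_t(v)$. If $R(\hat u_t)>\epsilon$, then $\hat u_t\ge v>0$, so $\alpha K_t\ge1$ by (4). It therefore suffices to show, for each $n$, that
$$B=\{\alpha K_t\ge1\text{ for some }t\le n\}$$
has probability at most $\alpha$, since these events increase with $n$.

Let $p_t(w_1,\dots,w_t)$ be the average of $\mathbb I_B$ over the remaining inputs $w_{t+1},\dots,w_n$, and put
$$G_t=p_t-\alpha K_t,\qquad 0\le t\le n .$$

**(a) Every run has $G_t\le0$ for some $t$.** If the run is in $B$, then $p_t\le1\le\alpha K_t$ for some $t$. If it is not, then $p_n=0\le\alpha K_n$.

**(b) Some run has $G_0\le G_1\le\dots\le G_n$.** Having chosen $w_1,\dots,w_{t-1}$, average over $w_t$. By Fubini's theorem, the average of $p_t$ is $p_{t-1}$. Averaging first over $V_t$ replaces $\xi_t/\pi_t$ by $1$ in (2), so the average of $Z_t(v)$ is $R(v)$, and that of $K_t$ is
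$$K_{t-1}\big(1+\lambda_t(v)(\epsilon-R(v))\big)\le K_{t-1}.$$
Thus $G_t$, a bounded function of $w_t$, has average at least $G_{t-1}$. Choose $w_t$ with $G_t\ge G_{t-1}$.

Applying (a) to the run from (b) gives $\mathbb P(B)-\alpha=G_0\le0$. ∎

*Remark B.1* (Null sets). The proof also works if the inequalities defining admissibility fail on a null set $N$ of runs. The acceptable choices of $w_t$ in (b) have positive probability. By Fubini's theorem, almost every choice keeps the probability of ending in $N$ at zero. Choosing $w_t$ with both properties gives a run outside $N$.

### B.2. Proof of Proposition 4.2

Note that $|D_t|\le M_t$ and that $M_t$ is nondecreasing, so $I_t\subseteq I_{t-1}$, where $I_0=I_1$. Let $S_t=1+\sum_{i\le t}D_i^2$. We show by induction that
$$\Phi_t(\lambda)\le\sum_{i\le t}g_i(\lambda_i)+\tfrac12(1+c)^2\log S_t\qquad(\lambda\in I_t).\tag{6}$$
This holds for $t=0$. For $t\ge1$, let $\lambda\in I_t$ and $d=\lambda-\lambda_t$. Optimality of $\lambda_t$ gives $\Phi_{t-1}'(\lambda_t)d\le0$. Since $\Phi_t$ is quadratic with second derivative $-S_t$,
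$$\Phi_t(\lambda)-\Phi_t(\lambda_t)\le g_t'(\lambda_t)d-\tfrac12S_td^2\le\frac{D_t^2(1-\lambda_tD_t)^2}{2S_t}\le\frac{(1+c)^2}{2}\log\frac{S_t}{S_{t-1}} .$$
The last step uses $|\lambda_tD_t|\le c$ and $D_t^2/S_t=1-S_{t-1}/S_t\le\log(S_t/S_{t-1})$.

Now $\Phi_t(\lambda_t)=\Phi_{t-1}(\lambda_t)+g_t(\lambda_t)$ and $\lambda_t\in I_{t-1}$, so the induction hypothesis gives (6). To finish, take $t=T$ and use $\lambda\le c/M_T$ and $S_T\le1+TM_T^2$. ∎

### B.3. Proof of Theorem 5.1

We repeat (a) and (b), with an event of positive probability in place of the single run. Fix $n$ and a grid point $u>0$, and let
$$B=\{\hat u_t=u\text{ and }L_t(u)>\epsilon\text{ for some }t\le n\}\in\mathcal F_n .$$
It suffices to prove $\mathbb P(B)\le\alpha\nu(u)$. Indeed, $L_t(0)=0$, so we may then let $n\to\infty$ and sum over $u$. Put
$$x_t=\lambda_t(u)(\epsilon-r_t(u)),\qquad W_t=\alpha\nu(u)K_t(u)\,e^{-(x_1+\dots+x_t)},\qquad G_t=\mathbb P(B\mid\mathcal F_t)-W_t .$$

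**(a) Almost surely, $G_t\le0$ for some $t\le n$.** On $B$, some $t\le n$ has $\alpha\nu(u)K_t(u)\ge1$ and $x_1+\dots+x_t<0$, so $W_t\ge1$. Off $B$, we have $G_n=-W_n\le0$.

**(b) Each event $A_t=\{G_0\le\dots\le G_t\}$, $t\le n$, has positive probability.** The routing rule gives $\mathbb E[Z_t(u)\mid\mathcal F_{t-1}]=r_t(u)$. Since $W_t\ge0$ and $x_t$ is $\mathcal F_{t-1}$-measurable,
$$\mathbb E[W_t\mid\mathcal F_{t-1}]=W_{t-1}(1+x_t)e^{-x_t}\le W_{t-1}.$$
Hence each $G_t$ is integrable, and $\mathbb E[(G_t-G_{t-1})\mathbb I_{A_{t-1}}]\ge0$. So $\mathbb P(A_{t-1})>0$ implies $\mathbb P(A_t)>0$, and the claim follows from $\mathbb P(A_0)=1$.

Applying (a) on $A_n$ gives $\mathbb P(B)-\alpha\nu(u)=G_0\le0$. ∎
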